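# REPETITION THEOREMS FOR RARELY CONSISTENT INFERENCE METHODS

Claude

*Autonomous unpublished manuscript*

How much logical coherence can be demanded of a rule for predicting binary strings before the rule is forced to copy the past?

In [8], Koppel calls a rule consistent if its predictions commute with the Boolean operations. His Repetition Theorem says that a consistent rule for continuing strings of length $n$ fills each future position with a copy of one fixed observed position. The theorem says nothing about a rule which is sometimes inconsistent. In this article we require consistency only in a small fraction of the possible worlds. A world consists of the histories of all Boolean combinations of $k$ generating predicates. We write $m=2^k$, and we give all worlds of length $n$ the same weight.

The problem has a counterpart in complexity theory, where the rules which copy one position form the long code of Bellare, Goldreich and Sudan [4]. Much work, for example [1], [4], [6] and [12], concerns functions which satisfy a few Boolean identities with probability close to 1. The result closest to ours is due to Håstad [7], whose "complete nonadaptive test" checks precisely that a one-bit prediction is consistent in a random world. He proves the following. Given $\varepsilon>0$ and $r$, if $m$ is large enough then every rule has a list of at most $m^{\varepsilon}$ past moments such that, outside a fraction $m^{-r}$ of the worlds, the rule is either inconsistent or repeats a listed moment. We know of no better bound for this test.

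We prove two theorems. In both, $C$ is an absolute constant and $n$ is arbitrary. Our value of $C$ is very large, so the results concern large universes.

The List Repetition Theorem replaces Håstad's $m^\varepsilon$ moments by $2r+1$ moments and leaves an exceptional fraction of at most $(C(r+1)^2/m)^{r+1}$. The list does not depend on $k$. For each fixed list length $L$, the optimal exceptional fraction turns out to have order exactly $m^{-\lceil L/2\rceil}$. We also find its leading constant when $L$ is even and when $L=1$.

The Approximate Repetition Theorem strengthens Koppel's theorem directly. Suppose that a rule for continuing strings of length $n$ is consistent in a fraction $\delta\ge 2C/m$ of the worlds. Then there is a single consistent rule which gives the same *entire infinite continuation* to all but a fraction $2^{-\Omega(\sqrt{\delta m})}$ of the strings. The threshold for $\delta$ is optimal up to a constant factor, and for $\delta\le 1/2$ so is the exponent.

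Two of our tools come from earlier work. The decomposition in Section IV is the spread approximation procedure of Kupavskii and Zakharov [10], versions of which for partitions appear in [5] and [9]. Identifying variables and then changing signs at random, as in Section III, is the random subcube construction of [3] and [2]; in [2] it is analysed by a second moment argument. The main new ingredient is the Covering Lemma, which applies to very sparse sets of worlds and very sparse sets of strings.

## II. *Worlds and Partial Consistency*

We write bits as $\pm1$ and put $[n]=\{1,\dots,n\}$. Logarithms are to base 2, and $\mu$ denotes the uniform probability measure on the finite set under discussion.

Let $k\ge1$, and let $\Omega=\{\pm1\}^k$ be the set of the $m$ elementary predicates. A *predicate* is a map $T:\Omega\to\{\pm1\}$. It is *balanced* if it takes each value $m/2$ times. A *world* on a finite set $N$ of moments is an element $w\in\Omega^N$, and it has *length* $n$ if $N=[n]$. The string of $T$ in $w$ is $T(w)=(T(w_i))_{i\in N}$. The generating predicates are the coordinates $\omega\mapsto\omega^a$, and their strings are denoted $w^1,\dots,w^k$.

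A *predictor* is a function $f:\{\pm1\}^n\to\{\pm1\}$. An *inference $n$-set* extends each string $x$ of length $n$ to an infinite string. We regard it as a sequence of predictors $(f_j)_{j>n}$, where $f_j(x)$ is the $j$th bit of the extension.

**Definition.** A predictor $f$ is *consistent in* $w\in\Omega^n$ if there is an $\omega\in\Omega$ such that
$$f(T(w))=T(\omega)$$
for every predicate $T$. It is *weakly consistent in* $w$ if there is an $\omega$ for which this holds for every balanced $T$. An inference $n$-set has either property if all of its predictors do.

In both cases $\omega=(f(w^1),\dots,f(w^k))$, so $\omega$ is unique. We call it the *forecast* of $f$ in $w$.

Every predicate is built from the generators by binary connectives. Hence $f$ is consistent in $w$ exactly when $f(B(x,y))=B(f(x),f(y))$ for every binary Boolean function $B$ and all strings $x,y$ of $w$. This is Koppel's condition, restricted to one world. An inference $n$-set is *consistent* if the condition holds for all strings of length $n$. Our upper bounds assume only weak consistency, and our examples use consistency in the stronger sense.

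**Definition.** For $S\subseteq[n]$, let $u_k(f,S)$ be the fraction of the worlds $w\in\Omega^n$ in which $f$ is weakly consistent and its forecast differs from $w_i$ for every $i\in S$.

Thus $u_k(f,S)$ measures the consistent behaviour of $f$ which the list $S$ fails to explain.

## III. *Spread Sets of Worlds*

Let $F$ be a forest with vertex set $N$, and let $|F|$ be its number of edges. A map on $N$ *respects* $F$ if it takes equal values at the two ends of each edge. Let $[F]$ be the set of worlds which respect $F$, so that $\mu([F])=m^{-|F|}$.

**Definition.** A set $A\subseteq\Omega^N$ is *symmetric* if it is preserved when any permutation of $\Omega$ is applied to all moments simultaneously. A nonempty set $A$ is *$\theta$-spread* if $\mu(A\cap[F])\le\theta^{|F|}\mu(A)$ for every forest $F$.

The permutations of $\Omega$ act transitively on the balanced predicates. So if $w$ is uniform on a symmetric set, then $T(w)$ has the same distribution as $w^1$ for every balanced $T$.

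We use Fourier expansions on the cube, and write $W_d(\varphi)=\sum_{|U|=d}\hat\varphi(U)^2$. Bonami's inequality [11, Chapter 9] states that $\|\psi\|_q\le(q-1)^{d/2}\|\psi\|_2$ whenever $\psi$ has degree at most $d$ and $q\ge2$. It has the following standard consequence. If $\varphi=1_B/\mu(B)$ and $\mu(B)\ge2^{-K}$, then
$$\|\varphi\|_2^2\le2^K,\qquad W_d(\varphi)\le4^d(1+K/d)^d\quad(d\ge1).\tag{1}$$
Indeed, let $\psi$ be the part of $\varphi$ of degree exactly $d$. By the inequalities of Hölder and Bonami,
$$\|\psi\|_2^2=\langle\varphi,\psi\rangle\le2^{K/q}(q-1)^{d/2}\|\psi\|_2,$$
and we take $q=2+K/d$.

**Covering Lemma.** *Let $\ell,R$ be positive integers, let $Q=\ell R$, and suppose that*
$$4/m\le\theta\le2^{-36}Q^{-2}.$$
*Let $A\subseteq\Omega^N$ be symmetric and $\theta$-spread, with $\mu(A)\ge(\theta m)^{-\ell}$. Let $J\subseteq N$ have at most $Q$ elements, let $y\in\{\pm1\}^J$, and let $E\subseteq\{\pm1\}^{N\setminus J}$ have $\mu(E)\ge2^{-R}$. Then, for $w$ uniform on $A$,*
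$$\Pr\big(w^1\in\{y\}\times E\big)\ge2^{-2|J|-34\ell-4}\,\mu(E).$$

*Proof.* Put $\lambda=\theta m\ge4$, $K=34\ell$ and $D=4Q$.

*Step 1: choosing a generator.* By the chain rule for entropy,
$$\sum_{a=0}^{k-1}\Big(|N|-H(w^{a+1}\mid w^1,\dots,w^a)\Big)=\log\frac1{\mu(A)}\le\ell\log\lambda .$$
All the terms are nonnegative. Consider the last $\lfloor\frac12\log\lambda\rfloor$ of them. There are at least $\frac14\log\lambda$ such terms, so one is at most $4\ell$. Fix its index $a$, and put
$$\Gamma=\{\pm1\}^a,\qquad M=|\Gamma|,\qquad c_i=(w_i^1,\dots,w_i^a),\qquad s=w^{a+1}.$$
Then
$$M\ge m/\sqrt\lambda=\sqrt\lambda/\theta\ge2/\theta.\tag{2}$$

Call a value of $c\in\Gamma^N$ *good* if it is injective on $J$ and the entropy of $s$ given that value is at least $|N|-16\ell$. By Markov's inequality, the entropy condition fails with probability at most $1/4$. For $i\ne j$, spreadness and symmetry give $\Pr(c_i=c_j)\le\theta+1/M\le2\theta$. Hence injectivity fails with probability at most $Q^2\theta\le1/4$. So $c$ is good with probability at least $1/2$.

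Fix a good $c$. Let $B$ be the set of strings $s$ with $\Pr(s\mid c)\ge2^{-|N|-1}$, and let $p=\Pr(B\mid c)$, so that $p\ge1/2$. The conditional entropy of $s$ is at most
$$1+p\log|B|+(1-p)|N|=1+|N|+p\log\mu(B).$$
It follows that $\mu(B)\ge2^{-32\ell-2}\ge2^{-K}$. By averaging, we can choose $\sigma\in\{\pm1\}^J$, depending on $c$, so that
$$B_c=\{z\in\{\pm1\}^{N\setminus J}:(\sigma,z)\in B\}$$
has measure at least $2^{-K}$.

*Step 2: matched sets.* Let $v$ be a map on $N$. Say that $U\subseteq N\setminus J$ is *$v$-matched* if every value which $v$ does not take on $J$ is taken an even number of times on $U$. We claim that, for $d=|U|\ge1$,
$$\Pr(U\text{ is }c\text{-matched})\le
\begin{cases}(16d\theta)^{d/2}&\text{if }d\le D,\\ (4D\theta)^{D/2}&\text{if }d>D.\end{cases}\tag{3}$$

A *scheme* for $U$ is a forest which joins each of some $e$ elements of $U$ to one element of $J$, and pairs off the other $d-e$ elements of $U$. It has $e+(d-e)/2$ edges. There are at most $\binom de|J|^ed^{(d-e)/2}$ schemes with a given $e$. If $U$ is $v$-matched, then $v$ respects some scheme.

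Suppose that a random map $v$ respects each scheme $F$ with probability at most $\tau^{|F|}$, where $\tau\le\theta$. Since $|J|^2\tau\le1$, we obtain
$$\Pr(U\text{ is }v\text{-matched})\le\big(|J|\tau+\sqrt{d\tau}\big)^d\le(4d\tau)^{d/2}.\tag{4}$$

First let $d\le D$. Partition $N$ into classes according to the value of $w$. Form $U_1$ by taking the first element of $U$, in some fixed order, from each class which misses $J$ and meets $U$ an odd number of times. Then $U\setminus U_1$ is $w$-matched. Moreover, if $U$ is $c$-matched then so is $U_1$.

Condition on the partition. By symmetry, the values of the classes form a uniformly random injection into $\Omega$. Reveal the values on $J$, and then those on $U_1$ one at a time. Each value on $U_1$ is uniform among at least $m-5Q\ge m/2$ unused values. So its first $a$ coordinates equal any prescribed element of $\Gamma$ with probability at most $2/M\le\theta$.

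Each edge of a scheme for $U_1$ imposes such a condition on its later endpoint, and these endpoints are distinct. By (4), the conditional probability that $U_1$ is $c$-matched is therefore at most $(4d\theta)^{|U_1|/2}$.

On the other hand, for each $U'\subseteq U$, spreadness and (4) give
$$\Pr(U_1=U')\le\Pr(U\setminus U'\text{ is }w\text{-matched})\le(4d\theta)^{(d-|U'|)/2}.$$
Multiplying the two bounds and summing over the $2^d$ sets $U'$ proves the first case of (3).

Now let $d>D$, and suppose for the moment that $w$ is uniform on all of $\Omega^N$. Condition on the values of $c$ on $J$. Let $\eta:\Gamma\to\{\pm1\}$ equal 1 on these values and consist of independent uniform signs elsewhere. Let $\bar\eta$ be its average over $\Gamma$. The conditional probability that $U$ is $c$-matched is
$$\mathbb E\prod_{i\in U}\eta(c_i)=\mathbb E\,\bar\eta^{\,d}\le\mathbb E\,\bar\eta^{\,D},$$
because $D$ is even and $|\bar\eta|\le1$. The right side is the corresponding probability for a subset of $U$ of size $D$. So, by (4) with $\tau=1/M$, the probability that $U$ is $c$-matched is at most $(4D/M)^{D/2}$.

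Conditioning on $A$ multiplies probabilities by at most $\lambda^\ell$. By (2) and $D/4\ge\ell$,
$$\lambda^\ell(4D/M)^{D/2}\le\lambda^{\ell-D/4}(4D\theta)^{D/2}\le(4D\theta)^{D/2}.$$
This proves (3).

*Step 3: random signs.* Choose $\epsilon:\Gamma\to\{\pm1\}$ uniformly and independently of $w$. The predicate $\omega\mapsto\omega^{a+1}\epsilon(\omega^1,\dots,\omega^a)$ is balanced. Hence the string $x$ defined by $x_i=s_i\epsilon(c_i)$ has the same distribution as $w^1$.

Fix a good $c$, and put $g_c=1_{B_c}/\mu(B_c)$ and $h=1_E/\mu(E)$. Since $c$ is injective on $J$, the event that $\epsilon(c_j)=\sigma_jy_j$ for all $j\in J$ has probability $2^{-|J|}$. With $\epsilon$ conditioned on this event and $z$ uniform on $\{\pm1\}^{N\setminus J}$, define
$$I(c)=\mathbb E_{\epsilon,z}\Big[g_c(z)\,h\big((z_i\epsilon(c_i))_{i\notin J}\big)\Big]\ge0 .$$
Counting only these $\epsilon$, and only the strings $s\in\{\sigma\}\times B_c$, we get
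$$\Pr(x\in\{y\}\times E\mid c)\ge2^{-2|J|-1}\mu(B_c)\,\mu(E)\,I(c).\tag{5}$$

In the Fourier expansion of $I(c)$, the product $\hat g_c(U)\hat h(U)$ has coefficient $\mathbb E_\epsilon\prod_{i\in U}\epsilon(c_i)$. This coefficient is $\pm1$ if $U$ is $c$-matched and $0$ otherwise. The empty set contributes 1. Therefore
$$I(c)\ge1-\sum_{\substack{U\ne\emptyset\\ U\ c\text{-matched}}}|\hat g_c(U)|\,|\hat h(U)|.$$

We bound the expectation of this sum multiplied by $1_{\{c\text{ good}\}}$. For the sets of a given size $d\le D$, apply the Cauchy–Schwarz inequality, bound $W_d(g_c)$ by (1), and then apply Jensen's inequality. Their contribution is at most
$$\Big(4^d(1+K/d)^d\sum_{|U|=d}\hat h(U)^2\Pr(U\text{ is }c\text{-matched})\Big)^{1/2}.$$
By (1) and (3), this is at most
$$\Big(64\,(1+K/d)(1+R/d)\sqrt{d\theta}\Big)^{d/2}.$$
Now $(1+K/d)(1+R/d)\sqrt d\le\sqrt d+K+R+KR\le71Q$, and $64\cdot71Q\sqrt\theta<1/25$. So the sizes $1\le d\le D$ together contribute at most $\sum_{d\ge1}5^{-d}=1/4$.

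Treating all the sets of size greater than $D$ together in the same way, and using the first bound in (1), we find that they contribute at most
$$2^{(K+R)/2}(4D\theta)^{D/4}\le2^{18Q}\,2^{-32Q}<1/8 .$$

Consequently $\mathbb E\big[1_{\{c\text{ good}\}}I(c)\big]\ge\frac12-\frac14-\frac18=\frac18$. Averaging (5) and using $\mu(B_c)\ge2^{-K}$ completes the proof. QED

## IV. *Lists of Moments*

From now on $C=2^{82}$. We write $(2r-1)!!=1\cdot3\cdots(2r-1)$ for the number of ways of pairing off $2r$ objects.

**List Repetition Theorem.** *Let $f$ be any predictor on strings of length $n$, and let $r\ge0$ be an integer. Put*
$$\Delta_r(m)=\left(\frac{C(r+1)^2}{m}\right)^{r+1}.$$

*a) There is a set $S\subseteq[n]$ with $|S|\le2r+1$ such that $u_k(f,S)\le\Delta_r(m)$ for all $k$.*

*b) There is a set $S\subseteq[n]$ with $|S|\le2r$ such that $u_k(f,S)\le(2r-1)!!\,m^{-r}+\Delta_r(m)$ for all $k$.*

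*c) There is a moment $i\le n$ such that $u_k(f,\{i\})\le2/m+\Delta_1(m)$ for all $k$.*

We first reduce the theorem to a question about small forests. Put
$$\ell=5(r+1),\qquad\theta=2^{-36}\ell^{-2}.$$
If $\theta m<4$ then $\Delta_r(m)>1$, so only those $k$ with $\theta m\ge4$ need be considered.

Adjoin a moment $*$ to represent the future. Let $G_k$ be the set of worlds $w$ on $[n]\cup\{*\}$ such that $f$ is weakly consistent in the restriction of $w$ to $[n]$, with forecast $w_*$. The set $G_k$ is symmetric. Since forecasts are unique,
$$u_k(f,S)=m\cdot\mu\{w\in G_k:w_*\ne w_i\text{ for all }i\in S\}.\tag{6}$$

For each $k$ under consideration, start with $A=G_k$. As long as $\mu(A)>(\theta m)^{-(r+2)}$, choose a forest $F$ on $[n]\cup\{*\}$ which maximizes $\theta^{-|F|}\mu(A\cap[F])$. Call $F$ a *kernel*, call $A\cap[F]$ its *piece*, and replace $A$ by $A\setminus[F]$. The set $A$ stays symmetric. Each piece is nonempty, so the process ends.

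Comparison with the empty forest gives
$$(\theta m)^{-(r+2)}<\mu(A)\le\theta^{-|F|}\mu(A\cap[F])\le(\theta m)^{-|F|}.\tag{7}$$
Thus every kernel has at most $r+1$ edges.

A piece may be regarded as a symmetric set of worlds whose moments are the components of its kernel. So regarded, it has two further properties.

- Its measure is $m^{|F|}\mu(A\cap[F])$, which by (7) is at least $\mu(A)\ge(\theta m)^{-\ell}$.
- It is $\theta$-spread. Indeed, a forest $F_1$ on the components lifts to a forest containing $F$ with $|F|+|F_1|$ edges, and $F$ was chosen to be a maximizer.

We collect the kernels obtained for all values of $k$ into one family. For a kernel $F$, let $V(F)$ be the set of its non-isolated vertices in $[n]$. Let $Z(F)$ be the set of vertices in $[n]$ which $F$ connects to $*$.

**Linking Lemma.** *Let $F$ and $F'$ be kernels, possibly equal and possibly arising from different values of $k$. Rename the vertex $*$ of $F'$ as $*'$. Then $F\cup F'$ contains a path from $*$ to $*'$.*

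*Proof.* Suppose not. Give the sign $+1$ to the component of $*$ in $F\cup F'$, and the sign $-1$ to all other vertices. These signs respect both forests. Let $y$ be their restriction to $J_0=V(F)\cup V(F')$.

Suppose first that $f(y,z)=-1$ for at least half of the strings $z\in\{\pm1\}^{[n]\setminus J_0}$, and let $E$ be the set of these $z$. Apply the Covering Lemma with $R=1$ to the piece of $F$. Take for $J$ the set of components of $F$ contained in $J_0\cup\{*\}$, with the signs just assigned. There are at most $4(r+1)+1\le\ell$ such components, and the other components are the single points of $[n]\setminus J_0$.

We obtain a world $w\in G_k$ for which $w^1$ equals $(y,z)$ on $[n]$, with $z\in E$, and $w^1_*=+1$. But membership in $G_k$ requires $w^1_*=f(y,z)=-1$, a contradiction.

Otherwise $f(y,z)=+1$ for at least half of the strings $z$. Since $*'$ has sign $-1$, the same argument applied to the piece of $F'$ gives a contradiction. QED

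*Proof of the List Repetition Theorem.* By the Linking Lemma, $*$ is not isolated in any kernel. Hence $|V(F)|\le2r+1$, with equality only if $F$ consists of $r+1$ disjoint edges. Following the path from $*'$ until it first uses an edge of $F$, we also see that
$$Z(F')\cap V(F)\ne\emptyset\quad\text{for all kernels }F,F'.\tag{8}$$

The part of $G_k$ left at the end of the process contributes to (6) at most
$$m(\theta m)^{-(r+2)}=\theta^{-1}(\theta m)^{-(r+1)}\le\Delta_r(m).$$
Here we used $\theta^{-1}\le2^{41}(r+1)^2\le2^{41(r+1)}$.

Say that $S$ *misses* $F$ if $S\cap Z(F)=\emptyset$. A kernel which is not missed contributes nothing to (6). Identifying kernels which have the same components, we conclude that
$$u_k(f,S)\le\Delta_r(m)+\sum_{F\text{ missed by }S}m^{1-|F|}.\tag{9}$$
If there are no kernels, the theorem follows. Assume that there is at least one.

a) Take $S=V(F)$ for any kernel $F$. By (8), no kernel is missed.

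b) If some kernel has $|V(F)|\le2r$, take $S=V(F)$ again. Otherwise every kernel consists of $r+1$ disjoint edges. One of these joins $*$ to a vertex which we call the *mark* of the kernel. Let $V$ be the set of all marks. By (8), $V\subseteq V(F)$ for every kernel $F$.

If $|V|\le2r$, take $S=V$; no kernel is missed. If $|V|=2r+1$, then $V(F)=V$ for every $F$, and we take $S=V\setminus\{v\}$ for any $v\in V$. A missed kernel then consists of the edge $*v$ and a pairing of $V\setminus\{v\}$. There are at most $(2r-1)!!$ of these, and each contributes $m^{-r}$ to (9).

c) Let $r=1$. If some kernel has $|V(F)|=1$, take $i\in V(F)$. Otherwise each kernel has two edges. It is either a *triple*, whose only nontrivial component has the form $\{*,a,b\}$, or a *matching* $\{*v,ab\}$ with mark $v$. By (9), it suffices to find an $i$ which misses at most two kernels.

If all kernels are triples, then by (8) the pairs $Z(F)$ intersect pairwise. They form a star or a triangle, so some $i$ misses at most one.

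Otherwise let $F_0$ be a matching and let $i$ be its mark. By (8), $i\in V(F)$ for every kernel $F$, so no triple is missed. All marks lie in $V(F_0)$, so there are at most two marks other than $i$. Let $F$ be a matching with mark $v\ne i$. Then $F_0=\{*i,vb_0\}$ and $F=\{*'v,ib\}$ for some $b_0$ and $b$. If $b\ne b_0$, the component of $*$ in their union is $\{*,i,b\}$, contrary to the Linking Lemma. Thus $F$ is determined by $v$, and at most two kernels are missed. QED

Koppel shows that each function $q$ with $1\le q(n)\le n$ determines a consistent inference method, whose prediction for moment $n+1$ repeats moment $q(n)$. Applying part a) at every length, and letting $q_1(n),\dots,q_{2r+1}(n)$ run through the resulting list, we obtain the following.

**Corollary.** *For every inference method $H$ and every $r\ge0$ there are consistent methods $H_1,\dots,H_{2r+1}$ with the following property. For all $n$ and $k$, in all but a fraction $\Delta_r(m)$ of the worlds of length $n$, the prediction of $H$ for moment $n+1$ is either inconsistent or agrees, on all predicates, with that of a single $H_t$.*

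## V. *Approximate Repetition*

We now treat all future moments at once. A union bound over them is not available, since there are infinitely many.

**Approximate Repetition Theorem.** *Suppose that an inference $n$-set $(f_j)_{j>n}$ is weakly consistent in at least a fraction $\delta$ of the worlds of length $n$, where $\delta\ge2C/m$. Then there are moments $i_j\le n$ such that*
$$\mu\{x:f_j(x)\ne x_{i_j}\text{ for some }j>n\}<2^{-\sqrt{\delta m}/2^{20}}.$$

*Proof.* Let $A$ be the set of worlds in which the $n$-set is weakly consistent. It is symmetric, and $\mu(A)\ge\delta$.

For nonempty $I\subseteq[k]$, let $w^I$ be the coordinatewise product of the strings $w^a$ with $a\in I$. Each $w^I$ is the string of a balanced predicate. When $w$ is uniform on $\Omega^n$, the strings $w^I$ are uniform and pairwise independent.

Fix $j>n$. Part a) of the List Repetition Theorem, with $r=0$, gives a moment $i_j$ such that $f_j$ is weakly consistent with forecast $w_{i_j}$ in at least a fraction $\delta-C/m>8/m$ of the worlds. Put
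$$E_j=\{x:f_j(x)\ne x_{i_j}\}.$$
In each of these worlds, none of the $m-1$ strings $w^I$ lies in $E_j$. If $E_j$ is nonempty, Chebyshev's inequality bounds the probability of this by $2/(m\,\mu(E_j))$. Hence $\mu(E_j)<1/4$.

Let $E$ be the union of all the sets $E_j$. We claim that, for $w$ uniform on $\Omega^n$,
$$\Pr(w\in A\mid w^1=x)\le4/m\qquad\text{for every }x\in E.\tag{10}$$

Choose $j$ with $x\in E_j$, and suppose that $w\in A$ and $w^1=x$. The forecast of $f_j$ in $w$ then differs from $w_{i_j}$ in its first coordinate. So, for each nonempty $I\subseteq\{2,\dots,k\}$, these two elements of $\Omega$ are distinguished either by the product of the coordinates in $I$ or by the product of those in $I\cup\{1\}$. Therefore one of the strings $w^I$ and $xw^I$ lies in $E_j$.

Conditional only on $w^1=x$, these $m/2-1$ events are pairwise independent. They have a common probability, which is at most $2\mu(E_j)<1/2$. By Chebyshev's inequality, they all occur with probability at most $1/(m/2-1)\le4/m$. This proves (10).

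Now put
$$\theta=\frac4{\delta m},\qquad R=\big\lfloor2^{-19}\sqrt{\delta m}\big\rfloor\ge2^{-20}\sqrt{\delta m}.$$
Then $4/m\le\theta\le2^{-36}R^{-2}$ and $\mu(A)\ge(\theta m)^{-1}$. The set $A$ is $\theta$-spread, because every nonempty forest $F$ satisfies
$$\frac{\mu(A\cap[F])}{\mu(A)}\le\frac{m^{-|F|}}{\delta}\le\theta^{|F|}.$$

If $\mu(E)\ge2^{-R}$, the Covering Lemma with $\ell=1$ and $J=\emptyset$ gives
$$\mu\{w\in A:w^1\in E\}\ge2^{-38}\delta\,\mu(E).$$
By (10), the left side is at most $4\mu(E)/m$. This contradicts $\delta m\ge2C$. Hence $\mu(E)<2^{-R}$. QED

A set of strings of measure less than $2^{-n}$ is empty, so we have the following.

**Corollary.** *If an inference $n$-set is weakly consistent in at least a fraction $2Cn^2/m$ of the worlds of length $n$, then for each $j>n$ there is an $i\le n$ such that $f_j(x)=x_i$ for every $x$.*

A consistent $n$-set satisfies this hypothesis for all large $k$. Thus the corollary contains the nontrivial direction of Koppel's theorem.

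## VI. *Extremal Predictors*

We show next how far the two theorems are best possible.

**Parity Lemma.** *Let $r\ge1$, $n\ge2r+1$ and $f(x)=x_1x_2\cdots x_{2r+1}$. If $|S|\le2r$, then*
$$u_k(f,S)\ge(2r+1-|S|)\,(2r-1)!!\,m^{-r}\,(1-3r^2/m).$$

*Proof.* We may assume that $m>3r^2$. Let $v\in[2r+1]\setminus S$. Consider the worlds in which the other $2r$ moments of $[2r+1]$ fall into $r$ pairs with $r$ distinct values, while $w_v$ differs from these values and from all values taken on $S$. In each such world $f$ is consistent, with forecast $w_v$. The measure of these worlds is at least
$$(2r-1)!!\,\frac{m(m-1)\cdots(m-r)}{m^{2r+1}}\Big(1-\frac1m\Big)^{2r}\ge(2r-1)!!\,m^{-r}\Big(1-\frac{3r^2}m\Big).$$
Different choices of $v$ give disjoint sets of worlds. QED

Let $U_L(m)$ be the supremum, over all $n$ and all predictors $f$, of $\min_{|S|\le L}u_k(f,S)$. The List Repetition Theorem and the Parity Lemma together give:

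**Theorem.** *For each fixed $r\ge1$, as $m=2^k\to\infty$,*
$$U_{2r}(m)=(2r-1)!!\,m^{-r}+O(m^{-r-1}),\qquad U_{2r-1}(m)=\Theta(m^{-r}).$$
*Moreover, $U_1(m)=2/m+O(m^{-2})$.*

The product $x_1x_2x_3$ also shows that the threshold in the Approximate Repetition Theorem has the right order. It is consistent whenever $w_1=w_2$, which happens in a fraction $1/m$ of the worlds. Yet it differs from every $x_i$ on half of all strings. The next example accounts for the square root in the exponent.

**Subcube Lemma.** *Let $R\ge1$ and $n\ge2R+1$. There is a predictor which is consistent in at least a fraction $R^2/(m+R^2)$ of the worlds and differs from each $x_i$ on at least a fraction $4^{-R}$ of the strings.*

*Proof.* Choose disjoint sets $I,I'\subseteq\{2,\dots,n\}$ of size $R$. Let $f(x)=-x_1$ if $x$ is $+1$ throughout $I$ and $-1$ throughout $I'$, and let $f(x)=x_1$ otherwise. The distance from $f$ to $x_1$ is $4^{-R}$. Its distance from any other $x_i$ is at least $\frac12-4^{-R}\ge4^{-R}$.

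Let $X$ count the pairs $(i,i')\in I\times I'$ with $w_i=w_{i'}$. If $X>0$, then no string of $w$ lies in the exceptional subcube, so $f$ is consistent in $w$. The $R^2$ events counted by $X$ are pairwise independent, each with probability $1/m$. Hence
$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb E X^2}\ge\frac{R^2}{m+R^2}.$$
QED

Given $1/m\le\delta\le1/2$, take $R=\lceil\sqrt{2\delta m}\,\rceil$ and use this predictor at every future moment. The resulting $n$-set is consistent in at least a fraction $\delta$ of the worlds. It differs from every consistent $n$-set on at least a fraction $2^{-5\sqrt{\delta m}}$ of the strings. So in this range the exponent in the Approximate Repetition Theorem is optimal up to a constant factor.

Taking instead $R=\lfloor(n-1)/2\rfloor$ shows that the fraction $2Cn^2/m$ in the corollary of Section V has the right order when $3\le n\le\sqrt m$.

## VII. *Conclusions*

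Repetition is forced by far less than full consistency. Once the fraction of consistent worlds is a large multiple of $1/m$, an inference $n$-set is close to a single consistent one. Below that threshold, a short list of past moments still explains nearly all of the consistent behaviour of each predictor. For lists of any fixed even length, and for a single moment, parity is asymptotically the hardest predictor to explain.

Several questions remain. We have not determined the leading constant of $U_L(m)$ for odd $L\ge3$. The bound $\Delta_r(m)$ is informative only when $r$ is at most a small multiple of $\sqrt m$, and we do not know whether its factor $(r+1)^2$ can be replaced by $r+1$, as the parity example suggests. Finally, the proofs use the equal weighting of the elementary predicates, and we make no claim for other weightings.
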